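# Generic Uniqueness of Boolean Matrix Factorization: Enumeration, Typical Structure and a Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

DeSantis, Skau, Truong and Alexandrov showed that a Boolean rank factorization is unique when the free rank of the matrix equals its Boolean rank. We determine how often this condition holds, and how often the factorization is unique. For $M\le N\le CM$ and every $R\le(1-\varepsilon)M$, we count the $N\times M$ matrices of Boolean rank $R$ up to a factor $1+o(1)$. Almost all of them have free rank $R$ if $M-3R\to\infty$, and almost none do if $3R-M\to\infty$. On both sides of this threshold, almost all have a unique factorization. The only exception occurs when $N-M$ and $M-3R$ both stay bounded, and there the probability of uniqueness has an explicit limit below one. We deduce that almost every matrix of Boolean rank $R$ can be factored optimally in polynomial time. For $R\gg\log M$ we also determine its real, nonnegative, binary and $\mathbb Z_2$ ranks.

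## 1 Introduction

A Boolean factorization $X=W\wedge H$ writes the ones of a binary matrix as a union of $R$ rectangles. The least possible $R$ is the Boolean rank, which is NP-hard to compute [11]. In data analysis the rectangles are read as latent features. That reading is justified only if the matrix determines them.

DeSantis, Skau, Truong and Alexandrov [6] introduced the free rank, which is the order of the largest permutation submatrix. They proved that the factorization is unique when the free rank equals the Boolean rank. Other criteria are due to Miron et al. [10] and to Lin and Xu [9]. All of these test a given instance, and they leave two questions open. Does a typical matrix of Boolean rank $R$ have a unique factorization? Is the free rank condition a rare special case, or the usual reason for uniqueness?

These questions cannot be answered by drawing $W$ and $H$ uniformly at random. Once $R\ge5\log_2N$, such a product is the all-ones matrix with high probability. One has to count matrices rather than factorizations. We know of no earlier asymptotic count beyond the range $R\lesssim\log_2M$, where random factors already contain the identity.

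In this work, we carry out the count and answer both questions for all ranks up to $(1-\varepsilon)M$. Below $M/3$, the condition of [6] holds for almost every matrix. Above $M/3$ it almost always fails, because some components shrink to a single row or column, but the factorization remains unique. At the threshold itself, a square matrix can have components of both kinds, and uniqueness then fails with positive probability.

In Section 2, we fix notation and define layouts, which describe the typical matrices. Section 3 states the main results and compares them with earlier work. In Section 4, we find all factorizations of a random layout. In Section 5, we show that almost every matrix comes from a layout when $R\gg\log M$. Logarithmic ranks need a different argument, which is given in the Appendix.

## 2 Definitions

Fix $C\ge1$ and $\varepsilon>0$. Throughout,
$$M\le N\le CM,\qquad 1\le R\le(1-\varepsilon)M,\qquad M\to\infty .$$
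Put $d=3R-M$ and $\delta=N-M$. By passing to subsequences, we may assume in proofs that $R/M$, $R/\log M$, $d$ and $\delta$ have limits, possibly infinite.

Logarithms are binary, $h$ is the binary entropy, and $(n)_k=n(n-1)\cdots(n-k+1)$. A *line* is a row or a column. We write *whp* for "with probability $1-o(1)$".

**Definition 1.** A *factorization of size $R$* of $X\in\{0,1\}^{N\times M}$ assigns a set $A_a\subseteq[R]$ to each row $a$ and a set $B_b\subseteq[R]$ to each column $b$, so that $X_{ab}=1$ exactly when $A_a\cap B_b\ne\emptyset$. These sets are the rows of $W$ and the columns of $H$. *Component* $i$ is the rectangle $\{a:i\in A_a\}\times\{b:i\in B_b\}$.

The *Boolean rank* $\operatorname{rk}_{\mathcal B}(X)$ is the least size of a factorization. The factorization is *unique* if all factorizations of that size agree up to permuting components. The *free rank* $\operatorname{frk}_{\mathcal B}(X)$ is the largest order of a permutation submatrix (see [6, Proposition 7]).

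Let $\mathcal R$ be the set of $N\times M$ matrices of Boolean rank at most $R$.

**Proposition 1** ([6, Theorem 5]). *If $\operatorname{frk}_{\mathcal B}(X)=\operatorname{rk}_{\mathcal B}(X)=R$, then the factorization is unique, and both factors contain an $R\times R$ permutation matrix.*

*Proof.* Let $(a_i,b_i)$ be the ones of the permutation submatrix. No component contains two of them, so each contains exactly one. The component through $(a_i,b_i)$ meets no other $a_j$ or $b_j$. Hence it alone covers row $a_i$ and column $b_i$, and it is the product of their supports. ∎

The number of matrices in Proposition 1 is therefore $\nu(N,R)\nu(M,R)/R!$, where
$$\nu(n,R)=\sum_{j=0}^R(-1)^j\binom Rj(2^R-j)^n$$
counts the $n\times R$ matrices having every unit vector as a row.

**Definition 2.** Let $x+y+z=R$. A *layout of type $(x,y,z)$* consists of:

- $y$ *border columns* and $z$ *border rows*, filled with arbitrary entries;
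- a set of $x$ positions $(a_i,b_i)$ in distinct non-border rows and columns, whose lines are called *anchors*;
- arbitrary entries $W'$ where the remaining *ordinary* rows meet the anchor columns, and $H'$ where the anchor rows meet the ordinary columns.

Outside the border, the matrix of the layout is $\binom{I}{W'}\wedge(I\ \ H')$. We call the $x$ components of this product *planted*.

Adding one component for each border line shows that this matrix lies in $\mathcal R$.

For $0\le\alpha,\beta\le R$ and $s=\alpha+\beta-R$, define
$$\begin{aligned}\Phi(\alpha,\beta)&=(N-\beta)\alpha+(M-\alpha)\beta+\beta(R-\beta)+\alpha(R-\alpha)\\&=NR+s(M-R-s)-\delta(R-\alpha).\end{aligned}$$
Put $s_*=\min\{R,(M-R)/2\}$ and $F=NR+s_*(M-R-s_*)$. Then
$$\Phi(\alpha,\beta)\le F-(s-s_*)^2,\qquad s_*\ge\varepsilon R/2,\qquad M-R-s_*\ge\varepsilon M/2.\tag{1}$$
The number of layouts of type $(x,y,z)$ is
$$g(x,y,z)=\Gamma(x,y,z)\,2^{\Phi(x+y,\,x+z)-yz},\qquad \Gamma(x,y,z)=\frac{(N)_{x+z}(M)_{x+y}}{x!\,y!\,z!}.$$
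Let $G$ be the sum of $g$ over all types. The type with $x=\lfloor s_*\rfloor$ and $z=0$ shows that $G\ge2^{F-1}$.

## 3 Uniqueness and rank relations for typical matrices

### 3.1 Uniqueness of the decomposition

**Theorem 1.** *Let $X$ be uniformly distributed over the $N\times M$ matrices of Boolean rank $R$.*

1. *If $|d|+\delta\to\infty$, then whp $X$ has a unique factorization.*
2. *If $d$ and $\delta$ are constant, then the probability of a unique factorization tends to*
$$\frac{\sum_{y,z\ge0}2^{-yz}\pi(y,z)}{\sum_{y,z\ge0}\pi(y,z)}<1,\qquad \pi(y,z)=\frac{2^{(d-1)(y+z)-\delta z-(y+z)^2-yz}}{y!\,z!}.$$
3. *Whp $\operatorname{frk}_{\mathcal B}(X)=R$ if $d\to-\infty$, and whp $\operatorname{frk}_{\mathcal B}(X)<R$ if $d\to+\infty$.*

**Example 1.** In $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, the corner entry can be covered by the first row, by the first column, or by both. The same choice arises when a border row crosses a border column at a one. Whp this is the only source of non-uniqueness in part 2. For $N=M=3R-4$, the limiting probability of uniqueness is about $0.92$.

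### 3.2 Enumeration

**Theorem 2.** *Almost every member of $\mathcal R$ has Boolean rank exactly $R$, and*
$$|\mathcal R|\sim\frac{\nu(N,R)\,\nu(M,R)}{R!}\quad\text{if }d\to-\infty,\qquad\qquad |\mathcal R|\sim G\quad\text{if }R/\log M\to\infty.$$
*In all cases $\log|\mathcal R|=F+O(R\log M)$.*

**Example 2.** For $n\times n$ matrices, $F=2R(n-R)$ if $R\le n/3$, and $F=(n+R)^2/4$ if $R\ge n/3$. For rank over $\mathbb Z_2$, the corresponding exponent is $R(2n-R)$ throughout.

### 3.3 Rank relations and model selection

The ranks studied in [6] satisfy $\operatorname{rk}_{\mathbb Z_2}\le\operatorname{rk}_{\mathbb R}\le\operatorname{rk}_{\mathbb R_+}\le\operatorname{rk}_{\mathbb B}$, where the last is the least number of rectangles that partition the ones. Each inequality can be strict, but typically none is.

**Corollary 1.** *Let $X$ be as in Theorem 1, with $R/\log M\to\infty$. Whp these four ranks are equal, with common value $(1+o(1))\min\{2R,(M+R)/2\}$. If $d\to-\infty$, the common value is whp exactly $2R+1$.*

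Below the threshold, a model selection method that returns the nonnegative rank thus reports about twice the number of Boolean features. The correct number can still be found efficiently.

**Corollary 2.** *There is a polynomial-time algorithm which, given $X$ as in Theorem 1 but not $R$, whp outputs a factorization of size $R$.*

The closest earlier result is Proposition 1. Lin and Xu [9] characterize when one factor is identifiable from the distribution of the columns, without assuming unit rows. Pourmoradnasseri and Theis [12] estimate the Boolean rank of matrices with independent entries. Neither work concerns the distribution above. Our first step in Section 5 follows the method used by Balogh and Petříčková [4], and by Balogh, Liu, Petříčková and Sharifzadeh [2], to count maximal triangle-free graphs.

Our results concern exact factorizations under the uniform distribution. For $R\gg\log M$ the typical matrix has a large all-ones block, so it is not a model of sparse data. We do not treat unbounded aspect ratios or ranks $R=(1-o(1))M$.

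## 4 Factorizations of random layouts

In this section and the next, $R/\log M\to\infty$.

### 4.1 The type of a random layout

We will need a weight with a fourth parameter. For $x+y+z+w=R$, put
$$\hat g(x,y,z,w)=\Gamma(x,y,z)\,2^{\Phi(x+y,\,x+z)}/w!,$$
and write $s=x-w$, $k=R-s=y+z+2w$ and $C_1=C/\varepsilon$.

**Lemma 1.** *If $y<z$, exchanging $y$ and $z$ does not decrease $\hat g$. If $s\ge1$, then*
$$\hat g(x,y,z,w)\le g(s,k,0)\,\frac{(C_1k)^z}{z!}\,\frac{(C_1k^2/s)^w}{w!}.\tag{2}$$

*Proof.* The exchange raises $\Phi$ by $\delta(z-y)$. It divides $\Gamma$ by $z-y$ factors of the form $(N-j)/(M-j)\le1+\delta\le2^\delta$.

For (2), use $\Phi(x+y,x+z)\le\Phi(R,s)$ together with
$$\frac{(N)_{x+z}}{(N)_s}\le N^{z+w},\quad\frac{(M)_{x+y}}{(M)_R}\le(\varepsilon M)^{-z-w},\quad\frac{s!}{x!}\le s^{-w},\quad\frac{k!}{y!}\le k^{z+2w}.\qquad∎$$

**Proposition 2.** *Choose one of the $G$ layouts uniformly, and let $(x,y,z)$ be its type. Whp $x=s_*+o(R)$. Moreover:*

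1. *If $d\to-\infty$, then whp $y=z=0$.*
2. *If $d\to+\infty$, then whp $y+z>0$ and $yz=0$.*
3. *If $d$ is constant, then $y+z$ is bounded in probability. If $\delta\to\infty$, then whp $z=0$. If $\delta$ is constant, the limiting law of $(y,z)$ is proportional to $\pi$.*

*Proof.* The first claim follows from (1) and $1\le\Gamma\le2^{O(R\log M)}$.

Put $g_k=g(R-k,k,0)$. For $y\ge z$ and $y+z=k<R$, (2) gives $g(x,y,z)\le g_k(C_1k2^{-k/2})^z/z!$. By Lemma 1, the types with $y+z=k$ therefore have total weight $O(g_k)$, and those among them with $yz\ne0$ have weight $O(k2^{-k/2}g_k)$. Also
$$\frac{g_{k+1}}{g_k}=\frac{R-k}{(k+1)(N-R+k+1)}\,2^{d-2k-1}.$$
If $d$ is bounded above, this gives $g_k\le2^{dk-k^2}g_0$. That proves part 1 and the first claim of part 3. If $d\to+\infty$, the ratio tends to infinity for each fixed $k$. Hence $y+z\to\infty$ in probability, which proves part 2.

Finally, for constant $d,y,z$,
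$$\frac{g(R-y-z,y,z)}{g_0}\sim\Big(\frac R{N-R}\Big)^y\Big(\frac R{M-R}\Big)^z\frac{2^{d(y+z)-\delta z-(y+z)^2-yz}}{y!\,z!}.$$
This gives the rest of part 3. ∎

### 4.2 Uniqueness for a given type

**Proposition 3.** *Suppose that $y=z=0$, or else that $R\ge M/4$, $x=s_*+o(M)$, and either $yz=0$ or $y+z=O(1)$. Let $X$ be the matrix of a uniformly random layout of type $(x,y,z)$. Whp the following hold.*

- *Every cover of the ones of $X$ by at most $R$ all-ones rectangles consists of the planted components and, for each border line, one rectangle contained in that line.*
- *The matrix $X$ determines the layout, among layouts with these properties.*

In that event $X$ has rank $R$. Its factorization is unique exactly when the $yz$ entries at which border lines cross are all zero.

*Proof.* Whp every ordinary line lies in at least two planted components, and every component of the stated cover has at least two entries. We include these conditions among the properties. The cover then identifies the border lines and the anchors, so the second assertion follows from the first. The case $y=z=0$ is Proposition 1, so assume $R\ge M/4$.

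Let $Q$ be the set of the $\alpha=x+y$ anchor and border columns. Let $U$ be the submatrix on $Q$ and the $N'=N-x-z$ ordinary rows. It is uniformly random, and (1) gives
$$N'-\alpha=N-R-x\ge\varepsilon M/3.\tag{3}$$
Let $L=\lceil3\log N\rceil$. Whp $U$ has no all-ones $L\times L$ submatrix. By Hoeffding's inequality, whp every pattern on at most $L$ rows, or at most $L$ columns, occurs within $M^{2/3}$ of its expected number of times. So an all-ones rectangle in $U$ has $O(M)$ entries. If it has at least three columns, then it has at most
$$\max\{3N'/8,\ \alpha/2\}+o(M)\le(1-c)N'/2\tag{4}$$
entries, for a constant $c>0$.

Whp, for each border column $f$ and ordinary column $b$, there are $\Omega(M)$ anchor rows with a one in $f$ and a zero in $b$. All these facts also hold with rows and columns exchanged.

*Case 1: $yz=0$.* The argument is symmetric, so let $z=0$ and $|Q|=R$. Say that a rectangle *belongs to* $b\in Q$ if $b$ is its only column in $Q$. Let $Q'$ be the set of columns of $Q$ to which no rectangle of the cover belongs.

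Suppose $r_2$ rectangles have exactly two columns in $Q$, and $r_3$ have more. Then $r_2+r_3\le|Q'|$. Let $n_b$ count the rectangles of the first sort through $b\in Q'$. If $n_b\le2$, they miss at least $(2^{-n_b}-o(1))N'/2$ ones of $U$ in column $b$, and rectangles of the second sort must cover these. By (4),
$$|Q'|\ge r_2+r_3\ge\sum_{b\in Q'}\Big(\frac{n_b}2+\mathbf 1_{n_b\le2}\,\frac{2^{-n_b}-o(1)}{1-c}\Big)\ge\Big(1+\frac c2-o(1)\Big)|Q'|.$$
Hence $Q'$ is empty.

Each $b\in Q$ therefore lies in exactly one rectangle, whose row set is the support of $b$, and there are no other rectangles. The rectangle of a border column contains no ordinary column, because of the anchor rows. So the rectangle of $b_i$ alone covers the ones of row $a_i$ in ordinary columns. It is thus the planted component.

*Case 2: $y+z=O(1)$.* Choose a rectangle $\rho_i$ of the cover through each $(a_i,b_i)$. These are distinct, and $\rho_i$ meets no other anchor. At most $y+z$ *extra* rectangles remain.

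Call $i$ *spoiled* if $\rho_i$ meets a border line. If $\rho_i$ meets a border column, it misses $\Omega(M)$ ones of $U$ in column $b_i$, and only extra rectangles can cover them. Extra rectangles cover $O(M)$ entries of $U$ in total. The same holds for border rows, so $O(1)$ indices are spoiled.

Fix a border column $f$. Whp $\Omega(M)$ anchor rows have a one in $f$ and zeros in all other border columns. For unspoiled indices these ones are covered by extra rectangles, so some extra rectangle $\sigma_f$ covers two of them. Having two anchor rows, $\sigma_f$ has no anchor column. It also has no other border column. Symmetrically, each border row $f'$ has an extra rectangle $\sigma_{f'}$ with two anchor columns, no anchor row and no other border row. These $y+z$ rectangles are distinct, so they are all the extra ones.

It follows that $\sigma_f$ covers all but $O(1)$ of the ones of $f$ in anchor rows. So it has no ordinary column, and lies in $f$. Likewise $\sigma_{f'}$ lies in $f'$. Now $\rho_i$ must cover all non-border ones in row $a_i$ and column $b_i$. So it is unspoiled, and it is the planted component. ∎

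### 4.3 Proofs of the main results

We use the following two theorems, proved in Section 5 and in the Appendix.

**Theorem 3.** *If $R/\log M\to\infty$, all but $o(G)$ members of $\mathcal R$ are matrices of layouts.*

**Theorem 4.** *If $R=O(\log M)$, then $|\mathcal R|\le(1+o(1))\,\nu(N,R)\nu(M,R)/R!$.*

*Proof of Theorems 1 and 2.* For $R=O(\log M)$, apply Theorem 4 and Proposition 1. In this range $2^F\le|\mathcal R|\le2^{R(N+M)}=2^{F+2R^2}$.

Now let $R/\log M\to\infty$. By Propositions 2 and 3, all but $o(G)$ layouts give distinct matrices of rank exactly $R$. By Theorem 3, $|\mathcal R|\sim G$. Moreover, the law of $X$ is within total variation distance $o(1)$ of the law of the matrix of a uniform layout.

For a given type, the crossing entries all vanish with probability $2^{-yz}$. Parts 1 and 2 of Theorem 1 now follow from Propositions 2 and 3. The matrices whose free rank and Boolean rank both equal $R$ are exactly those of layouts of type $(R,0,0)$. So Proposition 2 also gives part 3 and the first formula of Theorem 2. The estimate for $\log|\mathcal R|$ follows from (1). ∎

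*Proof of Corollary 1.* Take a random layout, and put $\alpha=x+y$ and $\beta=x+z$. Whp its ordinary rows and columns meet in ones only, since $NM(3/4)^x\to0$. Listing the non-ordinary lines first, we have
$$X=\begin{pmatrix}S&V\\U&\mathbf 1\mathbf 1^T\end{pmatrix}=\begin{pmatrix}I_\beta&0&0\\0&U&\mathbf 1\end{pmatrix}\begin{pmatrix}S&I_\beta&0\\I_\alpha&0&0\\0&0&1\end{pmatrix}\begin{pmatrix}I_\alpha&0\\0&V\\0&\mathbf 1^T\end{pmatrix}.$$
The first form partitions the ones into at most $\alpha+\beta+1$ rectangles. Over $\mathbb Z_2$, the middle factor is invertible. By (3) and its transpose, the outer factors whp have rank $\alpha+\beta+1$. So all four ranks equal $\alpha+\beta+1=R+x+1$. Now apply Proposition 2. ∎

*Proof of Corollary 2.* Call a one $(a,b)$ *forced* if the support of column $b$ times the support of row $a$ is all ones. That rectangle is then the only maximal rectangle through $(a,b)$; these are the mandatory factors of [5]. Distinct such rectangles require distinct components in any cover. So if they cover $X$, they form a rank factorization, and we output it. This succeeds whenever the free rank equals the Boolean rank.

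Otherwise, remove every line whose density is within $M^{-1/3}$ of $1/2$. Make each removed line a component, and apply the first step to the rest.

Whp this second step is needed only when $x=\Theta(M)$. In that case the anchor lines have density $1/2-\Omega(1)$ and the ordinary lines have density $1/2+\Omega(1)$, whp. So exactly the border lines are removed, and the output has size $R$. ∎

## 5 Almost every matrix comes from a layout

We first show that almost every matrix has a factorization that roughly resembles a layout. We then show that each remaining irregularity reduces the count by a factor $2^{\Omega(R)}$.

### 5.1 Frames

Let $\eta>0$ be a constant, small in terms of $C$, $\varepsilon$ and, when it is positive, $\lim R/M$. Given $Y,Z\subseteq[R]$, put $K=[R]\setminus(Y\cup Z)$ and
$$x=|K|,\quad y=|Y\setminus Z|,\quad z=|Z\setminus Y|,\quad w=|Y\cap Z|.$$
Write $\alpha=R-|Z|$, $\beta=R-|Y|$ and $s=\alpha+\beta-R=x-w$.

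A row is *light* if $|A_a\setminus Y|\le\eta R$, and a column is *light* if $|B_b\setminus Z|\le\eta R$. Let $P$ and $Q$ be the sets of light rows and light columns, of sizes $p$ and $q$.

**Definition 3.** The pair $(Y,Z)$ is a *$\gamma$-frame of type $(x,y,z,w)$* for a factorization if the following hold, together with their analogues with rows and columns exchanged.

- **(F1)** $|s-s_*|\le\gamma R$ and $w\le\gamma R$.
- **(F2)** $|q-\alpha|\le\gamma M$ and $\sum_{b\in Q}|B_b\setminus Z|\le\gamma MR$.
- **(F3)** Each $i\in Z$ lies in $B_b$ for at least $\eta M$ light columns $b$, and each $i\notin Z$ for at most $3\eta M$.
- **(F4)** Each non-light row with $A_a\cap Z\neq\emptyset$ has at most $\gamma M$ zeros outside $Q$.

**Lemma 2.** *For some $\gamma=\gamma(M)\to0$, all but $o(2^F)$ members of $\mathcal R$ have a factorization of size $R$ with a $\gamma$-frame. If $R=o(M)$, we may take $Y=Z=\emptyset$.*

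*Proof.* Let $R=o(M)$ and $Y=Z=\emptyset$. The number of factorizations with at least $10R$ light lines is at most
$$(N+M)^{10R}\,2^{R(N+M)-10(1-h(\eta))R^2}.$$
This is $o(2^F)$, since $F=R(N+M)-2R^2$. Every other factorization satisfies (F1)–(F4) with $\gamma=10R/M$.

From now on let $R=\Theta(M)$.

*Step 1: classes.* Given a factorization, join $a$ to $i$ if $i\in A_a$, join $b$ to $i$ if $i\in B_b$, and join $a$ to $b$ if $X_{ab}=0$. This graph is triangle-free.

We use a consequence of the container theorem [3, 14] and the triangle removal lemma [13]; see [4, Theorems 2 and 4]. There is a family of $2^{o(n^2)}$ triangle-free graphs on $[n]$ such that every triangle-free graph on $[n]$ has all but $o(n^2)$ of its edges in one member.

Group the factorizations by this member and by the exact set of leftover edges. This gives $2^{o(M^2)}$ classes. After discarding $o(2^F)$ matrices, we may consider only classes that produce at least $2^{F-o(M^2)}$ distinct matrices.

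Fix such a class. Its graph consists of sets $A_a^*,B_b^*\subseteq[R]$ and a set $E$ of positions, with $A_a^*\cap B_b^*=\emptyset$ for $(a,b)\in E$. The sets $A_a\setminus A_a^*$ and $B_b\setminus B_b^*$, and the zeros outside $E$, are fixed. They have total size $o(M^2)$.

*Step 2: an orientation.* Let $S$ be any set of rows and $T$ any set of columns. Within the class, $X$ is determined by the $A_a$ with $a\in S$, the $B_b$ with $b\in T$, and its entries on $E\setminus(S\times T)$. Hence
$$\min_{S,T}\Big(\sum_{a\in S}|A^*_a|+\sum_{b\in T}|B^*_b|+|E\setminus(S\times T)|\Big)\ge F-o(M^2).$$
Form a bipartite graph that joins each $(a,b)\in E$ to $|A_a^*|$ copies of $a$ and to $|B_b^*|$ copies of $b$. The displayed minimum is its vertex cover number. By König's theorem, we can therefore orient $F-o(M^2)$ edges of $E$ so that each row $a$ has out-degree at most $|A_a^*|$, and each column $b$ at most $|B_b^*|$.

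Take a row of largest out-degree $\alpha_0$, and let $Q_0$ be its set of out-neighbours. There is a set $Z_0$ of size $R-\alpha_0$ containing $B_b^*$ for every $b\in Q_0$. Define $\beta_0$, $P_0$ and $Y_0$ in the same way from a column. The out-degrees have the following upper bounds.

| Lines | rows in $P_0$ | other rows | columns in $Q_0$ | other columns |
|---|---|---|---|---|
| Bound | $R-\beta_0$ | $\alpha_0$ | $R-\alpha_0$ | $\beta_0$ |

These bounds sum to $\Phi(\alpha_0,\beta_0)$. By (1),
$$s_0:=\alpha_0+\beta_0-R=s_*+o(M).$$
Moreover, all but $o(M)$ lines are *full*, meaning that their out-degree is within $o(M)$ of the bound. Note that $\alpha_0,\beta_0\ge s_0=\Omega(M)$.

*Step 3: the shape of the class.* A full row $a\notin P_0$ and a full column $b\notin Q_0$ have $|A_a^*|+|B_b^*|\ge R+s_0-o(M)>R$. So they are not joined in $E$.

Hence such a row sends edges to all but $o(M)$ columns of $Q_0$. One of these columns is full, and its set $B_b^*$ is all but $o(M)$ of $Z_0$. Thus $|A_a^*\cap Z_0|=o(M)$. Likewise $|B_b^*\cap Y_0|=o(M)$ for full $b\notin Q_0$.

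The edges leaving columns outside $Q_0$ occupy all but $o(M^2)$ of $P_0\times Q_0^c$. If $|Y_0|=\Omega(M)$, then $\Omega(M^2)$ edges leave $P_0$, so one of them joins a full row of $P_0$ to a full column of $Q_0$. The sets of these two lines are disjoint and nearly fill $Y_0$ and $Z_0$. So $|Y_0\cap Z_0|=o(M)$ in all cases.

*Step 4: the frame.* Up to $2^{o(M^2)}$ choices, a factorization in the class is determined by four *main blocks*:
$$W[P_0,Y_0],\quad W[P_0^c,Z_0^c],\quad H[Z_0,Q_0],\quad H[Y_0^c,Q_0^c].$$
The factors have only $o(M^2)$ ones elsewhere. The main blocks have $\Phi(\alpha_0,\beta_0)\le F$ entries in total, and they have $2^{O(M)}$ submatrices.

Apply Hoeffding's inequality and discard $o(2^F)$ factorizations over all classes. We may then assume that the number of ones in every submatrix of a main block is within $o(M^2)$ of half its size.

Let $Z$ consist of the elements that lie in $B_b$ for at least $2\eta M$ columns $b\in Q_0$. Define $Y$ symmetrically. The density condition shows that $Z$ and $Y$ differ from $Z_0$ and $Y_0$ in $o(M)$ elements.

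All but $o(M)$ columns of $Q_0$ are light. All but $o(M)$ other columns contain a third of $(Y_0\cup Z_0)^c$, a set of size at least $s_0$, and so are not light. Thus $Q$ differs from $Q_0$ in $o(M)$ lines, and likewise for $P$. This proves (F1)–(F3).

For (F4), a non-light row $a$ has $|A_a\setminus Y_0|\ge\eta R-o(M)$. Let $T$ be the set of columns outside $Q_0$ in which it has zeros. Then $H[A_a\setminus Y_0,T]$ is a zero submatrix of a main block, so $|T|=o(M)$. ∎

### 5.2 Defects

Fix a factorization with a $\gamma$-frame. We sort its non-light lines as follows.

- A row whose set meets $Z$, or a column whose set meets $Y$, is *exceptional of the first kind*.
- Consider the submatrix formed by the other non-light lines. A line containing a zero of this submatrix is *exceptional of the second kind*.
- The remaining $N'$ rows and $M'$ columns are *ordinary*.

Let $\ell$ be the number of exceptional lines.

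A light column is *balanced* if it has zeros in at least $2N'/5$ ordinary rows. Start with $J=\emptyset$. While some balanced column has two elements outside $Z\cup J$, add such a pair to $J$. Let $t$ be the number of pairs added.

Each balanced column now has at most one element outside $Z\cup J$. For each element that occurs in this way, choose one such column and call it the *regular* column of that element. Let there be $r$ regular columns, $v$ other balanced columns and $u$ unbalanced light columns, so that $q=r+u+v$.

Define $J',t',r',u',v'$ for rows in the same way. The *defect* is
$$D=\ell+(t+u+v+\alpha-r)+(t'+u'+v'+\beta-r').$$

**Lemma 3.** *Only $o(2^F)$ matrices have a framed factorization with $\ell\ge\varepsilon M/10$. There is a constant $c>0$ such that, for each type and each $D\ge1$, at most $\hat g(x,y,z,w)\,2^{-cDR}$ matrices have a framed factorization of that type with defect $D$ and $\ell<\varepsilon M/10$.*

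*Proof.* We describe $X$ in five parts, counting $\log n$ bits for a choice among $n$ options. Assume first that $\ell<\varepsilon M/10$. It takes $O(D\log M)$ bits to give the counts above, the pairs in $J$ and $J'$, and the positions and kinds of all lines that are neither ordinary nor regular.

**(a) Regular lines.** Relabel the components so that $K$, $Y\setminus Z$, $Z\setminus Y$ and $Y\cap Z$ are consecutive intervals. Within $K$ and within $Y\setminus Z$, list first the elements that have regular columns, in the order of those columns. Order $Z\setminus Y$ in the same way by regular rows.

There are then at most $R^{\alpha-r}(M)_\alpha/(x!\,y!)$ ways to assign the regular columns, and at most $R^{2(\beta-r')}(N)_\beta/z!$ ways to assign the regular rows. This costs $\log\Gamma(x,y,z)+O(D\log M)$ bits.

**(b) The sets $A_a\cap Y$ for $a\in P$, and $B_b\cap Z$ for $b\in Q$.** The labels in $Y\cap Z$ are still unassigned. So the membership patterns of these $w$ elements form a multiset drawn from $2^{p+q}$ patterns. If $w\ge1$, then $p+q\ge\eta M$ by (F3), so there are at most $2\cdot2^{(p+q)w}/w!$ such multisets. The cost is at most $p|Y|+q|Z|-\log w!+1$.

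**(c) The rest of the sets of light lines.** For each $j\in J$, list the light columns containing it. By (F3) this takes at most $h(3\eta)N$ bits. Give $B_b\setminus Z$ for each unbalanced column, in $h(\eta)R$ bits. Give the remaining element, if any, of each balanced column that is not regular. Do the same for rows. The cost is
$$2(t+t')h(3\eta)N+(u+u')h(\eta)R+O(D\log M).$$

**(d) Exceptional lines.** For a row of the first kind, name an element of $A_a\cap Z$. By (F3), this reveals at least $\eta M$ ones of the row in $Q$. Give its other entries in $Q$, and its zeros outside $Q$. By (F2) and (F4), the whole row of $X$ costs at most $\alpha-\eta M/2$ bits.

The zeros between lines of the second kind form a bipartite graph without isolated vertices. Give a rooted spanning forest of it, in which at least half the vertices have a parent. Then give the sets of these lines, starting from the roots. A root row has $A_a\subseteq Z^c$ and costs $\alpha$ bits. A row with parent $b$ also avoids $B_b\setminus Z$, which has more than $\eta R$ elements, so it costs at most $\alpha-\eta R$ bits.

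Treat columns symmetrically. In total we pay $\alpha$ bits for each exceptional row and $\beta$ for each exceptional column, less a saving of at least $\ell\eta R/3$.

**(e) The block of $X$ on ordinary rows and light columns, and its counterpart on light rows and ordinary columns.** Put $\kappa=1/40$. The first block has three descriptions.

- Give $A_a\subseteq Z^c$ for every ordinary row. Each pair in $J$ is disjoint from at least $2N'/5$ of these sets. By Hoeffding's inequality, $N'(\alpha-\kappa t)$ bits suffice.
- Give the entries directly. An unbalanced column has fewer than $2N'/5$ zeros here, so $N'(q-\kappa u)$ bits suffice.
- Give the unbalanced columns directly, and give each $A_a$ on $J$ and on the elements that have regular columns. This takes $N'(r+2t+u)$ bits.

So the block costs at most $N'(\alpha-\Delta)$ bits, where
$$\Delta=\max\{\kappa t,\ \alpha-q+\kappa u,\ \alpha-r-2t-u\}\ge0.$$
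Its counterpart costs $M'(\beta-\Delta')$ bits, with $\Delta'$ defined in the same way.

These data determine $X$. Lines of the first kind are given in full. Entries between lines that are light or of the second kind follow from their sets. Part (e) gives the entries between ordinary and light lines. All other entries are ones.

Put $\sigma=\Delta+q-\alpha$ and $\sigma'=\Delta'+p-\beta$. Since $\alpha-|Y|=\beta-|Z|=s$, the main terms of (b), (d) and (e) add up to
$$\begin{aligned}&p|Y|+q|Z|+(N-p)\alpha+(M-q)\beta-N'\Delta-M'\Delta'\\&\qquad=\Phi(\alpha,\beta)-\big[(N'-s)\Delta+s\sigma\big]-\big[(M'-s)\Delta'+s\sigma'\big].\end{aligned}\tag{5}$$
By (1), (F1) and (F2), we have $s\ge\varepsilon R/3$ and $N'-s,\,M'-s\ge\varepsilon M/3$. The definition of $\Delta$ gives
$$t\le40\Delta,\qquad u\le40\sigma,\qquad\alpha-r\le\Delta+2t+u,\qquad v\le\sigma+2t.$$
In particular, $t+u+v+\alpha-r\le201(\Delta+\sigma)$. The same holds for rows.

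For small $\eta$, half of the bracketed savings in (5) pays for the entropy terms in (c). The other half, together with the saving in (d), is $\Omega(DR)$. This absorbs every $O(D\log M)$ term, and proves the second assertion.

Now suppose $\ell\ge\varepsilon M/10$. Give $Y$, $Z$ and the kind of every line in $O(M)$ bits. Replace (a) and (c) by a direct list of the elements counted in (F2), which takes $o(MR)$ bits. Give the sets in (b) directly, keep (d), and in (e) give the sets of the ordinary lines directly. By (F2), the left side of (5) with $\Delta=\Delta'=0$ is at most $F+o(MR)$. The saving in (d) is $\Omega(MR)$, which proves the first assertion. ∎

### 5.3 Proof of Theorem 3

By Lemmas 2 and 3, and since $G\ge2^{F-1}$, we need only consider framed factorizations with $\ell<\varepsilon M/10$.

*Positive defect.* If $R=o(M)$, the type is $(R,0,0,0)$, and Lemma 3 gives a total of $o(G)$.

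Let $R=\Theta(M)$. We may assume $\gamma\ge M^{-1/2}$. Put $\theta=\gamma^{1/3}$. There are $O(M^3)$ types, and we distinguish three cases.

1. Suppose $\min\{y,z\}\le\theta M$. Since $w=o(M)$ and $s=\Omega(M)$, Lemma 1 gives $\hat g\le2^{o(M)}G$. By Lemma 3, these cases total $o(G)$.

2. Suppose $D\ge\sqrt M$. Since $\hat g\le2^{F+O(M\log M)}$, Lemma 3 again gives a total of $o(G)$.

3. Suppose $y,z>\theta M$ and $D<\sqrt M$. Give in full the lines that are neither ordinary nor regular, and the components in $J\cup J'\cup(Y\cap Z)$. Give also the positions and elements of the regular lines. All this takes $O(\gamma M^2)$ bits, and it determines each entry between regular lines whose elements both lie in $K$.

   At most $\beta y+\alpha z-yz$ other entries lie between regular lines. At most $(N-\beta)\alpha+(M-\alpha)\beta+O(M^{3/2})$ entries lie between regular and ordinary lines. So $X$ is described in
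   $$\Phi(\alpha,\beta)-yz+O(\gamma M^2)\le F-\theta^2M^2/2$$
   bits, and these cases total $o(2^F)$.

*Zero defect.* Now every line is regular or ordinary. Each $j\notin Z$ has exactly one light column, and that column has $B_b\setminus Z=\{j\}$. Ordinary columns avoid $Y$. The same holds for rows.

Hence each component in $Y\setminus Z$ lies in one column, and each component in $Z\setminus Y$ lies in one row. Take these lines as the border, and the regular lines of $K$ as anchors. Outside the border, the components in $Y\cap Z$ lie in the $x\times x$ anchor block. If $w=0$, then $X$ is the matrix of a layout.

For $w\ge1$, we must also choose a multiset of $w$ rectangles in the anchor block. The number of matrices of a given type is therefore at most
$$\Gamma(x,y,z)\,2^{yN+zM-yz+x(N-\beta)+x(M-\alpha)}\cdot\frac{2\cdot2^{2xw}}{w!}=2\,\hat g(x,y,z,w)\,2^{-yz-w(y+z)}.$$
By Lemma 1, at the cost of a factor of two we may sum over $y\ge z$ only. Then $k\le2(y+w)$, so $k2^{-y-w}\le1$ and $k^22^{-y}\le9w^2$. By (2), the last display is at most
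$$2\,g(s,k,0)\,\frac{C_1^z}{z!}\Big(\frac{9eC_1w}s\Big)^w.$$
Sum over $z\ge0$, then over $1\le w\le\gamma R$, and then over $s\ge\varepsilon R/3$. The result is $O(G/R)=o(G)$. ∎

## 6 Appendix

### 6.1 Reduction of Theorem 4 to one factor

Let $R=O(\log M)$, and put $\omega_n=\nu(n,R)2^{-nR}$, so that $\omega_n\ge2^{-R^2}$. If $R$ is bounded, then $\omega_N,\omega_M\to1$. In the argument below we may then bound the probability of maximality by $1$. So we assume $R\to\infty$.

A factorization is *maximal* if no element can be added to any $A_a$ or $B_b$ without changing $X$. In that case the complement of each $A_a$ is a union of sets $B_b$, and vice versa.

Every $X\in\mathcal R$ has a maximal factorization of size $R$, and it has at least $R!$ of them if the components are distinct. At most $R^22^{(R-1)(N+M)}$ factorizations have a repeated component, which is negligible. It therefore suffices to show, for uniformly random factors, that
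$$\Pr(\text{maximal})\le(1+o(1))\,\omega_N\,\omega_M.\tag{6}$$

Call a subset of $[R]$ *small* if its size is less than $R/2$, and *large* if its size exceeds $R/2$. Let $\psi(H)$ count the small sets that are not unions of sets $B_b$. Define $\psi(W)$ likewise.

Reveal which lines have large sets, and reveal the sets of all other lines. This determines $\psi(H)$ and $\psi(W)$. Except with probability $e^{-\Omega(M)}$, at least a third of the rows and a third of the columns have large sets. These sets are independent and uniform among the large sets. Each large row violates maximality with probability at least $\psi(H)2^{-R}$, and similarly for columns. Since $W$ and $H$ are independent,
$$\Pr(\text{maximal})\le\mathbb E\,e^{-N2^{-R}\psi(H)/3}\cdot\mathbb E\,e^{-M2^{-R}\psi(W)/3}+e^{-\Omega(M)}.$$
So (6) follows from the next lemma, with $c=1/(3C)$ and $m\in\{M,N\}$.

### 6.2 The estimate for one factor

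**Lemma 4.** *Fix $c>0$, and let $R\to\infty$ with $R=O(\log m)$. Let $B_1,\dots,B_m$ be independent uniform subsets of $[R]$, and put $\lambda=m2^{-R}$. Then $\mathbb E\,e^{-c\lambda\psi}\le(1+o(1))\,\omega_m$.*

*Proof.* Let $T$ be the set of $i$ such that $\{i\}$ is not among the $B_b$. If $\lambda\ge2\ln R$, then $\omega_m\ge1-Re^{-\lambda}\to1$, and there is nothing to prove. So assume $\lambda<2\ln R$. For a fixed set $T_0$ of size $k$, put
$$\varphi_k=\Pr(T=T_0),\qquad\xi_k=\mathbb E[e^{-c\lambda\psi}\mid T=T_0].$$
Note that $\varphi_0=\omega_m$.

Fix $i\in T_0$, and reveal all occurrences of singletons other than $\{i\}$. Except with probability $e^{-\Omega(m/R)}$, there are at most $m/R$ of them. Then $\{i\}$ is absent with conditional probability at most $e^{-\lambda(1-1/R)}$. Hence
$$\varphi_k\le\rho\,\varphi_{k-1}+e^{-\Omega(m/R)},\qquad\rho=\frac2{e^\lambda-1}\le2^{R+1}.$$
Iterating gives $\varphi_k\le\rho^k\omega_m+e^{-\Omega(m/R)}$.

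We will find $\xi$ with $R\rho\xi\to0$ and $\xi_k\le\xi^k+e^{-\Omega(R^3)}$. This gives $\sum_{k\ge1}\binom Rk\varphi_k\xi_k=o(\omega_m)$, as required.

Condition on $T=T_0$ and on all occurrences of singletons. The other sets, at most $m$ in number, are independent and uniform over the $2^R-R$ non-singletons.

*Case 1: $\lambda\ge R^{-1/2}$.* The $k$ missing singletons count towards $\psi$. So does every pair that meets $T_0$ and is not among the $B_b$. At least $k(R-1)/2$ pairs meet $T_0$, and each is absent with probability at least $e^{-\lambda}/2$. The indicators of absence are negatively associated [7]. So $\xi_k\le\xi^k$ with
$$\xi=\exp\big(-c\lambda-(R-1)e^{-\lambda}(1-e^{-c\lambda})/4\big).$$
If $\lambda\le\frac13\ln R$, then $\xi\le e^{-\Omega(\sqrt R)}$ and $\rho\le2\sqrt R$. Otherwise put $\tau=Re^{-\lambda}$, and note that $R\rho\xi\le3\tau e^{-\tau/5}e^{-c\lambda}$. In both ranges $R\rho\xi\to0$.

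*Case 2: $\lambda<R^{-1/2}$.* Here we use a correlation argument similar to Aldridge's in group testing [1]. Let $p$ be the largest number in $(0,1/2]$ with $\lambda(1+p)^{R-1}\le1$. For $i\in T_0$, put
$$\tau_i=\sum_{b:\,i\in B_b}p^{|B_b|-1}.$$
Let $\mathcal D_i$ be the family of sets $S\subseteq[R]\setminus\{i\}$ for which no $B_b$ satisfies $i\in B_b\subseteq S\cup\{i\}$. This family is closed under taking subsets.

Harris's inequality [8] says that decreasing events are positively correlated under a product measure. It has two consequences here.

- A $p$-random subset lies in $\mathcal D_i$ with probability $\mu_i\ge e^{-2\tau_i}$.
- At least a third of the members of $\mathcal D_i$ have size less than $R/2-1$. For such $S$, the set $S\cup\{i\}$ is small and is not a union of sets $B_b$. So $\psi\ge|\mathcal D_i|/3$.

Choose a constant $c_1\in(0,1/16]$ with $2^{4c_1R}\le\sqrt m$. We claim that
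$$\tau_i\le c_1\ln(1/\lambda)\quad\Longrightarrow\quad\lambda|\mathcal D_i|\ge R^3.\tag{7}$$
Under this hypothesis $\mu_i\ge\lambda^{2c_1}$, and the Cauchy–Schwarz inequality gives
$$|\mathcal D_i|\ge\mu_i^2\,(p^2+(1-p)^2)^{-(R-1)}.$$
There are three possibilities.

- If $p=1/2$, then $\lambda|\mathcal D_i|\ge\lambda^{4c_1}m/2\ge\sqrt m/2$.
- Suppose $p<1/2$ and $\lambda\le R^{-12}$. Since $p^2+(1-p)^2\le(1+p)^{-3/2}$, we get $\lambda|\mathcal D_i|\ge\lambda^{4c_1-1/2}\ge\lambda^{-1/4}\ge R^3$.
- Suppose $p<1/2$ and $\lambda>R^{-12}$. Since $p(R-1)\ge\ln(1/\lambda)$, a $p$-random set has fewer than $20$ elements with probability $O(\lambda^{1/2})\le\mu_i/2$. The density of $\mathcal D_i$ among the $j$-element sets is non-increasing in $j$. Hence $\lambda|\mathcal D_i|\ge\frac12\lambda^{9/8}\binom{R-1}{20}\ge R^3$.

This proves (7). So either $e^{-c\lambda\psi}\le e^{-cR^3/3}$, or $\sum_{i\in T_0}\tau_i>c_1k\ln(1/\lambda)$.

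A non-singleton $B$ contributes $|B\cap T_0|\,p^{|B|-1}\le1$ to this sum. Its expected contribution is at most
$$\frac{k(1+p)^{R-1}}{2^R-R}\le\frac{2k}m.$$
With $\theta=4/c_1$, the exponential Markov inequality bounds the probability of the second alternative by $(\lambda^4e^{2e^\theta})^k$. So we may take $\xi=O(\lambda^4)$, and then $R\rho\xi=O(R\lambda^3)\to0$. ∎
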